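\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\def\R{{\mathbb R}}
\def\g{{\mathfrak g}}
\def\h{{\mathfrak h}}
\def\E{{\mathcal E}}
\def\HH{{\mathcal H}}
\def\RR{{\mathcal R}}
\DeclareMathOperator{\ad}{ad}
\DeclareMathOperator{\Ad}{Ad}
\DeclareMathOperator{\Id}{Id}
\DeclareMathOperator{\dist}{dist}

\title{Lorentzian problems on nilpotent groups\\ in which all extremals are optimal}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove that a nonabelian simply connected nilpotent Lie group, whose Lie algebra has two generators, carries a left-invariant Lorentzian metric with spacelike commutator in which all causal geodesics are longest curves if and only if the group is filiform. The same condition decides whether a lattice in such a group is the fundamental group of a closed class A spacetime, not necessarily locally homogeneous, in whose universal cover all timelike geodesics are longest. For any number of generators, we determine which ranks of the lower central quotients occur in these two settings.
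\end{abstract}

\section{Introduction}

The basic variational problem of Lorentzian geometry is to find the longest causal curve between two points \cite{BEE}. Its solution is simplest when every causal geodesic is optimal, because the optimal synthesis is then given by the exponential map. The Riemannian counterpart of this property restricts topology strongly: every solvable subgroup of the fundamental group of a closed manifold without conjugate points is virtually abelian (Croke and Schroeder \cite{CS} for analytic metrics, Kleiner and Lebedeva in general; see \cite{IK}). In particular, no nilmanifold other than a torus carries such a metric.

Galyaev and Sachkov \cite{GS} studied three Lorentzian problems on the Heisenberg group. In the second one the commutator is spacelike, and they found the attainable set and proved that longest curves exist. Sachkov \cite{S1} then showed, by explicit integration, that all extremals of this problem are optimal. So the Riemannian theorem fails in Lorentzian signature already on Heisenberg nilmanifolds. We ask which nilpotent groups share this behaviour, and whether any algebraic restriction survives.

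Related earlier work concerns the existence of longest curves \cite{LP}, invariant metrics on the Lobachevsky plane \cite{S2}, and Lorentzian surfaces without conjugate points \cite{BM,Me}. We know of no earlier result on the question above for groups of arbitrary step or for non-invariant metrics on nilmanifolds.

A \emph{spacetime} is a connected time-oriented Lorentzian manifold. We write $x\ll y$ if a future directed timelike curve goes from $x$ to $y$. In that case the nonempty open set $I(x,y)=\{z\mid x\ll z\ll y\}$ is called a \emph{diamond}. A geodesic is \emph{optimal} if it is a longest causal curve between any two of its points. A closed spacetime is of \emph{class A} if $x\ll y$ for all $x,y$, and some closed $1$-form is positive on all nonzero future directed causal vectors. This is the class studied by Suhr \cite{Su}.

Throughout, $G$ is a simply connected nilpotent Lie group of step $s$ with Lie algebra $\g$, and
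\[
\g^1=\g,\qquad \g^{j+1}=[\g,\g^j],\qquad r_j=\dim \g^j/\g^{j+1}.
\]
The group is \emph{filiform} if $s\ge2$ and $(r_1,\dots,r_s)=(2,1,\dots,1)$. The Heisenberg and Engel groups are the first two examples. From dimension seven on, filiform groups come in continuous families.

\begin{theorem}\label{th:main}
Let $G$ be nonabelian with $r_1=2$. The following are equivalent.
\begin{enumerate}
\item[(a)] $G$ is filiform.
\item[(b)] $G$ has a left-invariant Lorentzian metric with $[\g,\g]$ spacelike in which every causal geodesic is optimal.
\item[(c)] $G$ has a left-invariant Lorentzian metric with $[\g,\g]$ spacelike in which every diamond is contractible.
\end{enumerate}
If $G$ has a lattice $\Gamma$, they are also equivalent to each of the following.
\begin{enumerate}
\item[(d)] $\Gamma\cong\pi_1(M)$ for a closed class A spacetime $M$ in whose universal cover every timelike geodesic is optimal.
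\item[(e)] $\Gamma\cong\pi_1(M)$ for a closed class A spacetime $M$ in whose universal cover every diamond is contractible.
\end{enumerate}
\end{theorem}

Section 2 constructs the metrics and their optimal synthesis, without integrating the geodesic equations. Section 3 proves an obstruction valid for any number of generators. Section 4 deduces Theorem \ref{th:main} and shows that the possible sequences of ranks are exactly those with $r_1>r_2\ge\dots\ge r_s$.

\section{First problem: filiform groups}

\subsection{Problem statement}

Let $G$ be filiform of step $n$. For $1\le j<n$, the elements $T$ with $[T,\g^j]\subset\g^{j+2}$ form a proper subspace of $\g$. Choose $T$ outside all these subspaces. Choose $Z_1$ so that $T,Z_1$ span $\g$ modulo $\g^2$, and put $Z_{j+1}=[T,Z_j]$. Then $Z_j,\dots,Z_n$ is a basis of $\g^j$ for $j\ge2$, and $\h=\operatorname{span}(Z_1,\dots,Z_n)$ is an ideal of codimension one.

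Fix $0<\varepsilon\le1$ and put $X_i=\varepsilon Z_i$. Consider the left-invariant metric in which $T,X_1,\dots,X_n$ are orthonormal and $T$ is future directed timelike. For $n=2$ this is the second problem of \cite{GS}. We identify $\h$ and $\h^*$ with $\R^n$. With $D=\ad T|_\h$ and $X_{n+1}=0$, we have on $\h$
\begin{equation}\label{eq:str}
DX_i=X_{i+1},\qquad [y,z]=\varepsilon\{y,z\},\qquad \{X_i,X_j\}=\sum_{l\ge i+j}c_{ij}^lX_l ,
\end{equation}
where the $c_{ij}^l$ do not depend on $\varepsilon$.

In parallel we treat the \emph{almost abelian} case, where the nilpotent algebra $\g$ has an abelian ideal $\h$ of codimension one. Here $T$ is any vector outside $\h$, declared unit timelike and orthogonal to $\h$. The scalar product on $\h$ is arbitrary, and $\{\cdot,\cdot\}=0$.

Let $t\colon G\to\R$ be the homomorphism with kernel $\exp\h$ and $t(\exp T)=1$. Parametrizing causal curves by $t$, we get the problem
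\begin{align}
&q^{-1}\dot q=T+u,\qquad u\in B=\{u\in\h\mid |u|\le1\},\label{eq:sys}\\
&q(0)=\Id,\qquad q(t_1)=q_1,\qquad \int_0^{t_1}\sqrt{1-|u|^2}\,dt\to\max.\notag
\end{align}
Admissible curves are uniformly Lipschitz for a complete Riemannian metric, so the level sets of $t$ are Cauchy hypersurfaces. By the Avez--Seifert theorem, a longest curve exists for every attainable $q_1$, and every longest curve is a reparametrized causal geodesic \cite{BEE}.

Let $F_t(\mu)$ be the point at time $t$ of the geodesic with initial velocity $T+\mu$, where $\mu\in B$.

\begin{theorem}\label{th:ex}
Let $G$ be almost abelian, or let $G$ be filiform and $\varepsilon$ sufficiently small. Then:
\begin{enumerate}
\item for every $t>0$, the map $F_t$ is an analytic embedding of the closed ball $B$ onto the attainable set of \eqref{eq:sys} at time $t$;
\item every causal geodesic is free of conjugate points, and is the unique longest curve between any two of its points;
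\item the exponential map at $\Id$ is an analytic diffeomorphism from the set of future timelike vectors in its domain onto $\{q\mid\Id\ll q\}$, and the distance from $\Id$ is analytic on this set.
\end{enumerate}
\end{theorem}

\subsection{Normal and abnormal extremals}

Along a curve $q(t)$ put $\Phi(t)=\Ad q(t)|_\h$. On a geodesic with affine parameter $\lambda$, put $E=dt/d\lambda$. Right-invariant vector fields are Killing fields, so the covector $\mu=Eu\,\Phi^{-1}\in\h^*$ is constant. The number $\kappa=E^2(1-|u|^2)$ is also constant. Hence causal geodesics satisfy \eqref{eq:sys} with
\begin{equation}\label{eq:geo}
u=\xi/E,\qquad \xi=\mu\Phi,\qquad E=\sqrt{\kappa+|\xi|^2},\qquad\kappa\ge0 .
\end{equation}
The normal (timelike) case is $\kappa>0$. The abnormal (lightlike) case is $\kappa=0$, $\mu\ne0$.

The function $E$ never vanishes and $|u|\le1$. Thus solutions of \eqref{eq:sys}, \eqref{eq:geo} exist for all $t\in\R$, and they are exactly the causal geodesics. The substitution $(\mu,\kappa)\mapsto(c\mu,c^2\kappa)$, $c>0$, does not change the curve. The map $F_t$ corresponds to $\kappa=1-|\mu|^2$, and it is analytic in a neighbourhood of $B$.

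\subsection{An area inequality}

In this subsection $G$ is filiform. We consider a solution of \eqref{eq:sys}, \eqref{eq:geo} with $\mu\ne0$, a Lipschitz curve $Y\colon\R\to\h$, and an integrable function $f$ such that $w=\Phi^{-1}\dot Y$ satisfies
\begin{equation}\label{eq:f}
E|w|^2\le f,\qquad Ew_1^2\le(1-u_1^2)f .
\end{equation}
Put $\E=\int_\R f\,dt$.

\begin{proposition}\label{pr:area}
There are $\varepsilon_0,C>0$, depending only on the $c_{ij}^l$, such that for $\varepsilon\le\varepsilon_0$ and compactly supported $Y$,
\[
\Big|\int_\R\mu\{Y,\dot Y\}\,dt\Big|\le C\E .
\]
\end{proposition}

The difficulty is uniformity in the geodesic and in the length of the support. On long intervals $\xi_1$ resembles a polynomial. Near its zeros the weight $E$ can be small, and $Y$ can change at little cost. We show that a zero of multiplicity $k$ frees only $\lfloor k/2\rfloor$ coordinates, and that the changes made at different zeros cannot cancel.

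We write $\lesssim$ for inequality up to a constant factor, and $\asymp$ for inequalities in both directions. For $R\ge1$ put
\begin{gather*}
Q_R=\operatorname{diag}(1,R,\dots,R^{n-1}),\qquad |y|_R=|Q_R^{-1}y|,\\
a_R=|\mu Q_R|,\qquad N_R(y)=(a_R/R)^{1/2}|y|_R .
\end{gather*}
By \eqref{eq:str},
\begin{equation}\label{eq:br}
|\{y,z\}|_R\lesssim R^{-1}|y|_R|z|_R,\qquad |\mu\{y,z\}|\lesssim N_R(y)N_R(z).
\end{equation}
We have $\dot\Phi=\Phi(D+\varepsilon\{u,\cdot\})$ and $RQ_R^{-1}DQ_R=D$. So, uniformly for $R\ge1$ and bounded $\tau$,
\begin{gather}
Q_R^{-1}\Phi(R\tau)Q_R=e^{\tau D}+O(\varepsilon),\label{eq:phi}\\
R^{i-1}\xi_i(R\tau)=P_R^{(i-1)}(\tau)+O(\varepsilon a_R),\qquad P_R(\tau)=\sum_{j=1}^n\mu_j\frac{(R\tau)^{j-1}}{(j-1)!}.\label{eq:xi}
\end{gather}

For an interval $I=[t',t'']$ define the increment and the area
\[
\Delta(I)=Y(t'')-Y(t'),\qquad A(I)=\int_I\mu\{Y-Y(t'),\dot Y\}\,dt .
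\]
If $I$ is divided into consecutive intervals $I_i$, then
\begin{equation}\label{eq:add}
A(I)=\sum_iA(I_i)+\sum_{i<j}\mu\{\Delta(I_i),\Delta(I_j)\}.
\end{equation}
We may move the origin of time to any $c\in\R$. This replaces $q(t)$ by $q(c)^{-1}q(c+t)$, $\mu$ by $\xi(c)$, and $Y(t)$ by $\Phi(c)^{-1}Y(c+t)$. It preserves \eqref{eq:f} and all areas. Let $\pi_m$ be the projection onto the first $m$ coordinates.

\begin{lemma}\label{lem:ind}
Consider a sequence of data $(\varepsilon,\mu,\kappa,Y,f,R)$ as above, with $\varepsilon\to0$ and $P_R/a_R\to P$. Let $J$ be a compact interval whose ends are not zeros of $P$. Let $\tau_\alpha$ be the zeros of $P$ in $J$, with multiplicities $k_\alpha$, and put $m=\sum\lfloor k_\alpha/2\rfloor$. Then, for all sufficiently late terms and with a constant independent of the term,
\[
N_R(\Delta(RJ))+|A(RJ)|^{1/2}\lesssim\E^{1/2}+N_R(\pi_m\Delta(RJ)).
\]
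\end{lemma}

\begin{proof}
Note that $P\ne0$ and $m\le\deg P<n$. It suffices to prove the estimate along a subsequence of any given subsequence, so we pass to subsequences freely.

\emph{Step 1: regular intervals.} Let $I\subset RJ$ be an interval on which $|\xi|\gtrsim a_R$. By \eqref{eq:phi} and \eqref{eq:f},
\[
\int_IN_R(\dot Y)\,dt\lesssim(a_R/R)^{1/2}\int_I|w|\,dt\lesssim\Big(a_R\int_I|w|^2dt\Big)^{1/2}\lesssim\E^{1/2}.
\]
With \eqref{eq:br}, this gives $N_R(\Delta(I))+|A(I)|^{1/2}\lesssim\E^{1/2}$. We can take $I=RJ$ if $R$ is bounded, since then $\Phi^{-1}$ is bounded on $RJ$. By \eqref{eq:xi}, we can also do so if $P$ has no zeros in $J$. From now on $R\to\infty$, and we use induction on $\max k_\alpha$.

\emph{Step 2: a neighbourhood of a zero.} Fix a zero $\tau_\alpha$, of multiplicity $k$. The polynomial $P^{(k-1)}$ changes sign there. By \eqref{eq:xi}, $\xi_k(c_\alpha)=0$ for some $c_\alpha$ with $c_\alpha/R\to\tau_\alpha$. For this step we move the origin to $c_\alpha$, which changes $a_R$ by a factor bounded above and below. Now $\mu_k=0$. Put
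\[
b=|\mu_{k+1}|,\qquad r=\max\Big(1,\ \max_{i\le k}(|\mu_i|/b)^{1/(k+1-i)}\Big).
\]
By \eqref{eq:xi}, we have $r=o(R)$ and $|\mu_i|\lesssim bR^{k+1-i}$ for $i>k$. So for $r\le\rho\le R$ we have $a_\rho\asymp b\rho^k$, and $N_\rho$ is uniformly equivalent to
\[
\|y\|_\rho=\Big(b\sum_i\rho^{k+1-2i}y_i^2\Big)^{1/2}.
\]
Write $y^-=\pi_{\lfloor k/2\rfloor}y$ and $y^+=y-y^-$. For $\rho\le\rho'$,
\begin{equation}\label{eq:mon}
\|y^-\|_\rho\le(\rho/\rho')^{1/2}\|y^-\|_{\rho'},\qquad\|y^+\|_{\rho'}\le\|y^+\|_\rho .
\end{equation}

Fix a large constant $M$ and a small constant $\theta>0$. On the set $\Omega=\{Mr\le|t|\le\theta R\}$, the term of degree $k$ dominates the polynomial $\sum\mu_jt^{j-1}/(j-1)!$. Applying \eqref{eq:phi} and \eqref{eq:xi} at the scale $|t|$, we get on $\Omega$
\begin{gather*}
|\xi_1|\asymp b|t|^k,\qquad|\xi_i|\lesssim b|t|^{k-1}\quad(i\ge2),\\
\|\dot Y\|_{|t|}\lesssim(b|t|^{k-1})^{1/2}\big(|w_1|+|w|/|t|\big).
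\end{gather*}
In particular $1-u_1^2\lesssim\kappa/E^2+t^{-2}$. By \eqref{eq:f} and the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:ann}
\Big(\int_\Omega\|\dot Y\|_{|t|}\,dt\Big)^2\lesssim\E\int_\Omega b|t|^{k-1}\Big(\frac{\kappa}{E^3}+\frac1{Et^2}\Big)dt\lesssim\E .
\end{equation}
For the last inequality, substitute $v=b|t|^k$ in the first term and use $\int_0^\infty\kappa(\kappa+v^2)^{-3/2}dv\le1$. The second term is $\lesssim|t|^{-3}$, and $|t|\ge1$ on $\Omega$.

Next consider $I_0=[-Mr,Mr]$ at the scale $r$. If $r$ is bounded, Step 1 applies. If $r\to\infty$, the limit of $P_r/a_r$ has degree exactly $k$ and no term of degree $k-1$. It is not a monomial, by the definition of $r$. Hence all its zeros have multiplicity less than $k$. They lie in $|\tau|<M$, so the induction hypothesis applies, with some $m\le\lfloor k/2\rfloor$. In both cases,
\[
\|\Delta(I_0)\|_r+|A(I_0)|^{1/2}\lesssim\E^{1/2}+\|\Delta(I_0)^-\|_r .
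\]
Put $I_\alpha=[-\theta R,\theta R]$, $Z=\Delta(I_\alpha)$ and
\[
\lambda=\|Z^-\|_R,\qquad\eta=\E^{1/2}+(r/R)^{1/2}\lambda .
\]
Since $\Delta(I_0)=Z-\int_\Omega\dot Y\,dt$, estimates \eqref{eq:mon} and \eqref{eq:ann} give $\|\Delta(I_0)^-\|_r\lesssim\eta$. Therefore $\|\Delta(I_0)\|_r+|A(I_0)|^{1/2}\lesssim\eta$.

Replace $Y$ on $I_0$ by the affine function with the same end values. This changes $A(I_\alpha)$ by $A(I_0)=O(\eta^2)$. Subtract a constant so that $Y(-\theta R)=0$. With $\rho(t)=\max(|t|,r)$, the new curve satisfies $\int_{I_\alpha}\|\dot Y\|_{\rho(t)}dt\lesssim\eta$. By \eqref{eq:mon},
\[
\int_{I_\alpha}\|\dot Y^+\|_R\,dt\lesssim\eta,\qquad\sup_{t\in I_\alpha}\|Y^-(t)\|_{\rho(t)}\lesssim\lambda+\eta .
\]
For the second bound, integrate $\dot Y^-$ from the left end if $t\le0$, and from the right end if $t\ge0$. Integration by parts gives
\[
\int_{I_\alpha}\mu\{Y,\dot Y\}=\int_{I_\alpha}\mu\{Y^-,\dot Y+\dot Y^+\}+\int_{I_\alpha}\mu\{Y^+,\dot Y^+\}+\mu\{Z^+,Z^-\}.
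\]
Apply \eqref{eq:br} at the scale $\rho(t)$ to the first term, and at the scale $R$ to the other two. Each term is $O((\lambda+\eta)\eta)$. Thus, for the original curve,
\begin{equation}\label{eq:loc}
\|Z^+\|_R\lesssim\E^{1/2}+(r/R)^{1/2}\lambda,\qquad|A(I_\alpha)|\lesssim\E+\lambda^2 .
\end{equation}

\emph{Step 3: all zeros together.} Return to the original origin, and call $Z_\alpha$ the vector $Z$ of Step 2. The increment of $Y$ over $[c_\alpha-\theta R,c_\alpha+\theta R]$ is $\Phi(c_\alpha)Z_\alpha$. For small $\theta$ these intervals are disjoint and lie in $RJ$, and the remaining intervals are regular. Put
\[
\ell_\alpha=(a_R/R)^{1/2}Q_R^{-1}Z_\alpha^-\in\operatorname{span}(X_1,\dots,X_{\lfloor k_\alpha/2\rfloor}).
\]
By Step 1, \eqref{eq:phi} and \eqref{eq:loc},
\[
(a_R/R)^{1/2}Q_R^{-1}\Delta(RJ)=\sum_\alpha e^{\tau_\alpha D}\ell_\alpha+O(\E^{1/2})+o\Big(\sum_\alpha|\ell_\alpha|\Big).
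\]
The $j$-th coordinate of $e^{\tau D}X_i$ is the $(i-1)$-st derivative of $\tau^{j-1}/(j-1)!$. So the linear map $(\ell_\alpha)\mapsto\pi_m\sum e^{\tau_\alpha D}\ell_\alpha$ is the transpose of the Hermite interpolation map for polynomials of degree less than $m$. It is therefore invertible, and
\[
\sum_\alpha|\ell_\alpha|\lesssim\E^{1/2}+N_R(\pi_m\Delta(RJ)).
\]
The right side now bounds the increment and the square root of the area of each piece of $RJ$. The lemma follows from \eqref{eq:add} and \eqref{eq:br}.
\end{proof}

\begin{proof}[Proof of Proposition \ref{pr:area}]
If it fails, there is a sequence of data with $\varepsilon\to0$ whose $\nu$-th term has area greater than $\nu\E$ in absolute value. For each term choose $R\ge1$ with $\operatorname{supp}Y\subset[-R,R]$. Pass to a subsequence with $P_R/a_R\to P$, and choose $J\supset[-1,1]$ whose ends are not zeros of $P$. Since $\Delta(RJ)=0$, Lemma \ref{lem:ind} gives $|A(RJ)|\lesssim\E$, a contradiction.
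\end{proof}

\subsection{Conjugate points}

From now on the hypotheses of Theorem \ref{th:ex} are in force.

\begin{lemma}\label{lem:imm}
For $t_1>0$ the differential of $F_{t_1}$ is injective at every $\mu\in B$. If $|\mu|=1$, it maps the half-space of inward directions onto $\{Y\in\h\mid\mu(Y)\le0\}$, in the right trivialization.
\end{lemma}

\begin{proof}
Vary $(\mu,\kappa)$, and put $Y=\delta q\,q^{-1}$ and $w=\delta u$. Then
\[
Y(0)=0,\qquad\dot Y=\Phi w,\qquad\delta\xi=\delta\mu\,\Phi+\mu\circ\ad Y\circ\Phi .
\]
If $\kappa=0$, varying the identity $1-|u|^2=\kappa/E^2$ gives $\xi(w)=-\delta\kappa/(2E)$. Hence
\begin{equation}\label{eq:half}
\mu(Y(t_1))=-\frac{\delta\kappa}2\int_0^{t_1}\frac{dt}E .
\end{equation}

Suppose that $Y(t_1)=0$. If $\kappa=0$, then $\delta\kappa=0$ by \eqref{eq:half}. If $\kappa>0$, we can make $\delta\kappa=0$ by the scaling $(c\mu,c^2\kappa)$, without changing $Y$ or $w$. Then $w=\Pi\,\delta\xi/E$, where $\Pi=I-uu^{\top}$ satisfies $0\le\Pi\le I$. By the Cauchy--Schwarz inequality for $\Pi$, the function $f=\delta\xi(w)$ satisfies \eqref{eq:f}. Also $f=\delta\mu(\dot Y)+\varepsilon\mu\{Y,\dot Y\}$, so
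\[
\int_0^{t_1}f\,dt=\varepsilon\int_0^{t_1}\mu\{Y,\dot Y\}\,dt .
\]
The right side vanishes if $\mu=0$ or $\h$ is abelian. Otherwise, extend $Y$ and $f$ by zero. By Proposition \ref{pr:area}, the right side is at most $C\varepsilon\int f$. For $C\varepsilon<1$ we conclude that $f\equiv0$, so $w\equiv0$. In particular the variation $w(0)$ of the initial velocity is zero. This proves injectivity.

For $|\mu|=1$, the inward directions are those with $\delta\kappa\ge0$. So the second claim follows from \eqref{eq:half}.
\end{proof}

\subsection{Attainable set and optimality of trajectories}

\begin{lemma}\label{lem:pos}
Let $|\mu|=1$ and write $F_t(\mu)=x(t)\exp(tT)$, with $x(t)\in\exp\h$. Then $\mu(\log x(t_1))>0$ for all $t_1>0$.
\end{lemma}

\begin{proof}
We have $x^{-1}\dot x=z$, where $z=e^{tD}u$ and $u=\xi/|\xi|$. If $\h$ is abelian, then $\mu(\log x(t_1))=\int_0^{t_1}|\xi|\,dt>0$.

In the filiform case put $R=\max(1,t_1)$. On $[0,t_1]$ we have $|z|_R\lesssim1$, and $|z-\Phi u|_R\lesssim\varepsilon$ by \eqref{eq:phi}. The curve $v=\log x$ satisfies $\dot v=z+\frac12[v,z]+\cdots$, a finite sum of multiples of $(\ad v)^jz$. By \eqref{eq:br}, $\ad v$ has norm $\lesssim\varepsilon|v|_R/R$ with respect to $|\cdot|_R$. So for small $\varepsilon$ we get $|v(t)|_R\lesssim t$ and $|\dot v-z|_R\lesssim\varepsilon$. Therefore
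\[
\mu(v(t_1))=\int_0^{t_1}|\xi|\,dt+O(\varepsilon t_1a_R).
\]
For small $\varepsilon$ the integral is $\gtrsim t_1a_R$. If $t_1\le1$, this holds because $\Phi^{-1}$ is bounded. If $t_1>1$, it follows from \eqref{eq:xi} and $\int_0^1|P_R|\,d\tau\asymp a_R$. The constants do not depend on $\mu$ or $t_1$, and the lemma follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:ex}]
We prove that $F_t$ is injective by adapting Klingenberg's argument on the first cut point. In the notation of Lemma \ref{lem:pos}, $t^{-1}\log x(t)\to\mu$ in $C^1(B)$ as $t\to0$. So $F_t$ is injective for small $t$.

Suppose that injectivity fails for some $t$, and let $t_*>0$ be the infimum of such times. By Lemma \ref{lem:imm}, the map $(t,\mu)\mapsto F_t(\mu)$ is locally injective. Compactness of $B$ then gives $\mu\ne\mu'$ with $F_{t_*}(\mu)=F_{t_*}(\mu')$.

The map $F_{t_*}$ is injective on the interior of $B$. Otherwise, by the inverse function theorem, injectivity would fail slightly before $t_*$. Hence the images under $dF_{t_*}$ of the tangent cones of $B$ at $\mu$ and $\mu'$ have disjoint interiors. Each image is a half-space or the whole space, so they are opposite half-spaces. By Lemma \ref{lem:imm}, $|\mu|=1$ and $\mu'=-\mu$. The two geodesics have the same $x(t_*)$, and Lemma \ref{lem:pos} says that both $\mu$ and $-\mu$ are positive on $\log x(t_*)$. This is a contradiction.

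Every attainable point is the end of a longest curve, and so lies on a causal geodesic. This proves the first claim. The geodesic is unique, so it is the unique longest curve. Near any nonzero future causal vector, the exponential map differs from $(t,\mu)\mapsto F_t(\mu)$ by an analytic change of variables. So it is nonsingular there, by Lemma \ref{lem:imm}. With left invariance, this gives the second and third claims.
\end{proof}

The theorem does not assert geodesic completeness. For filiform groups with $n\ge3$ and small $\varepsilon$, \eqref{eq:xi} shows that $E$ grows like $|t|^{n-1}$ when $\mu_n\ne0$. The affine parameter $\int dt/E$ is then bounded.

\section{Second problem: arbitrary nilpotent groups}

\subsection{Problem statement}

We look for a necessary condition in two settings.
\begin{enumerate}
\item[(L)] $X=G$ has a left-invariant metric with $[\g,\g]$ spacelike. We put $\Gamma=G$.
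\item[(M)] $X$ is the universal cover of a closed class A spacetime $M$, whose deck group $\Gamma$ is isomorphic to a lattice in $G$. We identify $\Gamma$ with that lattice.
\end{enumerate}
In both cases there is a function $t\colon X\to\R$ whose differential is $\Gamma$-invariant and positive on nonzero future causal vectors. In case (L), it is a homomorphism whose kernel is tangent to a spacelike hyperplane containing $[\g,\g]$.

Fix $o\in X$ and a $\Gamma$-invariant Riemannian metric, with distance $\dist$. By cocompactness, causal curves parametrized by $t$ are uniformly Lipschitz. So $X$ is globally hyperbolic, and
\begin{equation}\label{eq:lip}
x\ll y\quad\Longrightarrow\quad\dist(x,y)\le C\,(t(y)-t(x)).
\end{equation}
The difference $\chi(\gamma)=t(\gamma x)-t(x)$ does not depend on $x$. It is a homomorphism $\Gamma\to\R$, and it extends to a Lie group homomorphism on $G$.

\begin{theorem}\label{th:ob}
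In case (L) or (M), suppose that every diamond in $X$ is contractible. Then there is $T\in\g$ such that
\[
[T,\g^j]=\g^{j+1}\qquad\text{for all }j\ge1,
\]
and $r_1>r_2\ge\dots\ge r_s$. In case (M), the manifold $M$ is homotopy equivalent to $\Gamma\backslash G$.
\end{theorem}

The hypothesis depends only on the conformal class of the metric. It is implied by optimality of geodesics.

\begin{lemma}\label{lem:dia}
If all timelike geodesics of a globally hyperbolic spacetime are optimal, then all its diamonds are contractible.
\end{lemma}

\begin{proof}
Points $x\ll y$ are joined by a timelike geodesic. It is unique: otherwise, following one geodesic to $y$ and then the extension of the other would give a longest curve with a corner. By invariance of domain, $\exp_x$ is a homeomorphism from the future timelike vectors in its domain onto $\{z\mid x\ll z\}$. The preimage of $I(x,y)$ is open and meets each future timelike ray in a nonempty initial interval. So it is homotopy equivalent to the unit hyperboloid, which is contractible.
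\end{proof}

\subsection{Roots of timelike isometries}

In the Riemannian argument of \cite{CS}, every deck transformation has an axis, on which its displacement is minimal. A Lorentzian isometry need not move any point into its future. We find such a point by Smith theory, with control of its position.

\begin{lemma}\label{lem:root}
Let $X$ be a spacetime with contractible diamonds. Let $\gamma_\nu$ be a sequence of isometries preserving the time orientation, with $o\ll\gamma_\nu^ko$ for all $\nu$ and all $k\ge k_0\ge1$. Then there are an integer $K\ge k_0$, independent of $\nu$, and points $x_\nu$ such that
\[
x_\nu\ll\gamma_\nu x_\nu,\qquad\gamma_\nu^{-K}o\ll x_\nu\ll\gamma_\nu^Ko .
\]
\end{lemma}

\begin{proof}
We usually omit $\nu$. Let $K$ range over the positive multiples of $k_0$. For $j\ge0$ put $g=\gamma^{2^j}$ and
\begin{gather*}
D^K=I(\gamma^{-K}o,\gamma^Ko),\qquad U_j^K=\{x\in D^K\mid x\ll gx\},\\
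\Lambda_j^K=\{(x,y)\in D^K\times D^K\mid x\ll gy,\ y\ll gx\}.
\end{gather*}
These are open sets, increasing in $K$, and $U_j^K\subset U_{j+1}^K$. If $x\in D^K$ and $k\ge2K+k_0$, then $x\ll\gamma^Ko\ll\gamma^{k-K}o\ll\gamma^kx$. Hence
\begin{equation}\label{eq:full}
U_j^K=D^K\qquad\text{if }2^j\ge2K+k_0 .
\end{equation}

We use reduced homology with coefficients in $\mathbb Z/2$, in degrees $i\ge-1$. Thus $\widetilde H_{-1}(W)\ne0$ exactly when $W$ is empty. For a family of spaces $W=(W_\nu^K)$ increasing in $K$, put
\[
\HH_i(W)=\varinjlim_K\ \prod_\nu\widetilde H_i(W_\nu^K).
\]
Products and direct limits of vector spaces preserve exact sequences.

Consider the open set
\[
\widehat\Lambda_j^K=\{(x,y)\mid x\in U_{j+1}^K,\ y\in I(g^{-1}x,gx)\}\subset U_{j+1}^K\times X .
\]
Its projection to $U_{j+1}^K$ is a Serre microfibration, as is the projection of any open subset of a product. The fibres are contractible. A Serre microfibration with weakly contractible fibres is a Serre fibration \cite[Lemma 2.2]{We}, so the projection is a weak homotopy equivalence. Moreover $\Lambda_j^K\subset\widehat\Lambda_j^K\subset\Lambda_j^{K'}$ whenever $K'\ge K+2^j+k_0$. Therefore $\HH_i(\Lambda_j)\cong\HH_i(U_{j+1})$.

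The involution $\iota(x,y)=(y,x)$ acts smoothly on $\Lambda=\Lambda_j^K$. Its fixed set $F$ is the diagonal copy of $U_j^K$. Under the isomorphism above, the inclusion of $F$ corresponds to $U_j\subset U_{j+1}$. The Smith exact sequence \cite[Ch.~III, \S3]{Br}, written for augmented chains, is
\[
H_{i+1}(\Lambda/\iota,F)\to H_i(\Lambda/\iota,F)\oplus\widetilde H_i(F)\to\widetilde H_i(\Lambda)\to H_i(\Lambda/\iota,F).
\]
It is natural for equivariant inclusions, and $H_i(\Lambda/\iota,F)=0$ for $i>2\dim X$. For each $j$ we thus obtain exact sequences
\begin{equation}\label{eq:smith}
\RR_{i+1}\to\RR_i\oplus\HH_i(U_j)\to\HH_i(U_{j+1}),
\end{equation}
where $\RR_i=0$ for $i>2\dim X$.

Suppose that $\HH_d(U_j)\ne0$ for some $d\ge-1$ and some $j$. Choose $d$ maximal over all $j$; this is possible since $d\le\dim X$. For each $j$, \eqref{eq:smith} shows that $\RR_{i+1}\to\RR_i$ is onto for $i>d$. Hence $\RR_{d+1}=0$, and $\HH_d(U_j)\to\HH_d(U_{j+1})$ is injective. On the other hand, a class in $\HH_d(U_j)$ is represented at some level $K$. By \eqref{eq:full} and contractibility of $D^K$, it dies when $j$ is increased. This is a contradiction.

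In particular $\HH_{-1}(U_0)=0$. This means that for some $K$ the sets $U_0^K$ are nonempty for all $\nu$.
\end{proof}

\subsection{The attainable set at large scale}

We return to cases (L) and (M). The set $S=\{\gamma\in\Gamma\mid o\ll\gamma o\}$ is a semigroup, and it generates $\Gamma$ as a group. In case (L) this holds because $S$ is open and nonempty.

In case (M), let $\Gamma_0$ be the group generated by $S$. For each $x\in X$ there are $\alpha,\beta\in\Gamma$ with $\alpha o\ll x\ll\beta o$, and any such pair has $\alpha^{-1}\beta\in S$. So the coset $\alpha\Gamma_0$ depends only on $x$, and it is locally constant. At $x=\gamma o$ it equals $\gamma\Gamma_0$. Since $X$ is connected, $\Gamma_0=\Gamma$.

A finitely generated nilpotent group has polynomial growth, so it contains no free semigroup on two generators. Hence in case (M) we have $aS\cap bS\ne\emptyset$ for all $a,b\in S$, and $\Gamma=SS^{-1}$. By induction on $|F|$, and by symmetry,
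\begin{equation}\label{eq:ore}
\text{for finite }F\subset\Gamma\text{ there are }\sigma,\sigma'\in\Gamma\text{ with }F\sigma\subset S,\ \sigma'F\subset S .
\end{equation}

We use the rescaling of Guivarc'h and Pansu \cite{Gu,Pa}. Identify $G$ with $\g$ by the exponential map, so that $\gamma^k=k\gamma$. Choose subspaces with $\g^j=V_j\oplus\g^{j+1}$, and write $Y_j$ for the components of $Y$. For $N>0$, let $\delta_N$ act on $V_j$ as multiplication by $N^j$. The product $\delta_N^{-1}(\delta_Nx\cdot\delta_Ny)$ is polynomial in $x$, $y$ and $1/N$. At $N=\infty$ it is the law $*$ of the graded group $G_\infty$, whose Lie algebra $\g_\infty$ is generated by $V_1$. The sets $\delta_N^{-1}\Gamma$ become dense as $N\to\infty$. Also
\begin{equation}\label{eq:gu}
|\gamma_j|^{1/j}\le C\,(1+\dist(o,\gamma o)),\qquad\gamma\in\Gamma,\quad1\le j\le s .
\end{equation}

\begin{lemma}\label{lem:thick}
There is a nonempty open set $O\subset\g$ such that $\Gamma\cap\delta_NO\subset S$ for all large $N$.
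\end{lemma}

\begin{proof}
Let $S_0=S$ in case (M), and let $S_0$ be the set of future timelike vectors in case (L). The first components of the elements of $S_0$ span $V_1$. For $a_1,\dots,a_p\in S_0$, the map
\[
\Psi_N(\tau_1,\dots,\tau_p)=\delta_N^{-1}\big(a_1^{N\tau_1}\cdots a_p^{N\tau_p}\big)
\]
is polynomial in $\tau$ and $1/N$. Its limit $\Psi_\infty$ is the corresponding product of one-parameter subgroups of $G_\infty$, generated by the first components of the $a_i$. By Krener's construction \cite[Ch.~8]{AS}, we can choose the $a_i$ so that $\Psi_\infty$ is a submersion at some $\tau^0$ with positive coordinates.

Put $v=\Psi_\infty(\tau^0)$. There are a neighbourhood $O_0$ of $v$ and a compact set $\Theta$ in the open positive orthant such that $O_0\subset\Psi_N(\Theta)$ for large $N$. In case (L) this proves the lemma.

In case (M), round the exponents $N\tau_i$ up to integers. This changes $\Psi_N$ by $O(1/N)$. So every $\gamma\in\Gamma\cap\delta_NO_0$ can be written as
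\begin{equation}\label{eq:round}
\gamma=\sigma\beta,\qquad\sigma\in S,\qquad\delta_N^{-1}\beta\to0\ \text{uniformly as }N\to\infty .
\end{equation}
Choose a bounded open neighbourhood $O_1$ of $v$ and $\theta\in(0,1)$ such that $\overline{O_1}*(\delta_\theta v)^{-1}\subset O_0$. Choose $v_N\in\Gamma$ with $\delta_N^{-1}v_N\to v$.

For large $N$ and $\gamma\in\Gamma\cap\delta_NO_1$, we can apply \eqref{eq:round} to $\gamma v_{\theta N}^{-1}$. We get $\gamma=\sigma\beta v_{\theta N}$, where $\delta_{\theta N}^{-1}(\beta v_{\theta N})\to v$ uniformly. Hence, for some $N_0$,
\[
\Gamma\cap\delta_NO_1\subset S\cdot(\Gamma\cap\delta_{\theta N}O_1)\qquad(N\ge N_0).
\]
Iterating, we find $\Gamma\cap\delta_NO_1\subset SF$ for all $N\ge N_0$, with one finite set $F\subset\Gamma$. By \eqref{eq:ore}, there is $\sigma_0\in\Gamma$ with $(\Gamma\cap\delta_NO_1)\sigma_0\subset S$.

Let $O$ be a nonempty open set whose closure lies in $O_1$. For large $N$, every $\gamma\in\Gamma\cap\delta_NO$ satisfies $\gamma\sigma_0^{-1}\in\delta_NO_1$. So $\gamma\in S$.
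\end{proof}

\subsection{The necessary condition}

\begin{proof}[Proof of Theorem \ref{th:ob}]
Fix $Y\in O$ and an integer $m$ so large that $(1+1/m)Y\in O$. Choose $\gamma_N\in\Gamma$ with $\delta_N^{-1}\gamma_N\to Y/m$. By Lemma \ref{lem:thick}, $\gamma_N^m$ and $\gamma_N^{m+1}$ lie in $S$ for large $N$. So $\gamma_N^k\in S$ for all $k\ge m^2$. Since $\chi$ is a linear function of the first component,
\[
\chi(\gamma_N)=N\big(\chi(Y)/m+o(1)\big).
\]

Lemma \ref{lem:root} gives points $x_N\ll\gamma_Nx_N$. By \eqref{eq:lip}, they satisfy $\dist(o,x_N)\le3CK\chi(\gamma_N)=O(N)$. Write $x_N=\beta_Ny_N$, where $\beta_N\in\Gamma$ and $y_N$ lies in a fixed compact set. By \eqref{eq:gu}, along a subsequence $\delta_N^{-1}\beta_N$ converges to some $\beta\in G_\infty$.

The element $\gamma_N'=\beta_N^{-1}\gamma_N\beta_N$ satisfies $y_N\ll\gamma_N'y_N$. So \eqref{eq:lip} gives
\[
\dist(o,\gamma_N'o)\le C\chi(\gamma_N)+O(1).
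\]
By \eqref{eq:gu}, the limit $Z=\beta^{-1}*(Y/m)*\beta$ of $\delta_N^{-1}\gamma_N'$ satisfies $|Z_j|\le(C_Y/m)^j$, where $C_Y$ does not depend on $m$. Also $Z_1=Y_1/m$. Thus the adjoint orbit of $Y$ in $\g_\infty$ contains the point
\[
mZ=Y_1+O(1/m).
\]
Orbits of a connected group of unipotent linear maps are closed \cite[Theorem 3.1.4]{CG}. Letting $m\to\infty$, we see that every $Y\in O$ is conjugate to $Y_1$ in $\g_\infty$.

Choose $Y\in O$ with $Y_1\ne0$, and put $T=Y_1$. The adjoint orbit of $T$ in $\g_\infty$ contains a nonempty open subset of $T+V_2+\dots+V_s$. Comparing dimensions, $\ad T$ maps $\g_\infty$ onto $V_2+\dots+V_s$. Since $T\in V_1$, each map
\[
\ad T\colon\g^j/\g^{j+1}\to\g^{j+1}/\g^{j+2}
\]
is onto. Descending induction gives $[T,\g^j]=\g^{j+1}$. The inequalities for the ranks follow, and the first one is strict because $[T,T]=0$.

Finally, in case (M), a compact subset of $X$ is covered by finitely many diamonds $I(\alpha o,\beta o)$. By \eqref{eq:ore} it lies in a single diamond. Hence $X$ is contractible, and $M$ and $\Gamma\backslash G$ are aspherical manifolds with the same fundamental group.
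\end{proof}

\section{Classification}

\begin{lemma}\label{lem:A}
A left-invariant metric with $[\g,\g]$ spacelike induces a class A spacetime on $\Gamma\backslash G$, for every lattice $\Gamma$.
\end{lemma}

\begin{proof}
The form $dt$ descends to the quotient. The transitive right action of $G$ on $\Gamma\backslash G$ preserves a finite measure. The future of a point $x$ is a nonempty open set, mapped into itself by $\exp v$ for every future timelike $v$. So, up to null sets, it is invariant under these elements, and hence under $G$. It therefore has full measure. The same holds for the past of any point $y$. The two sets meet, so $x\ll y$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:main}]
Theorem \ref{th:ex} gives (a)$\Rightarrow$(b), and Lemma \ref{lem:A} gives (b)$\Rightarrow$(d). Lemma \ref{lem:dia} gives (b)$\Rightarrow$(c) and (d)$\Rightarrow$(e). If (c) or (e) holds, Theorem \ref{th:ob} gives $2=r_1>r_2\ge\dots\ge r_s\ge1$, which is (a).
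\end{proof}

\begin{corollary}\label{cor:rank}
For positive integers $r_1,\dots,r_s$ with $s\ge2$, the following are equivalent.
\begin{enumerate}
\item $r_1>r_2\ge\dots\ge r_s$.
\item Some $G$ with these ranks has a left-invariant metric with $[\g,\g]$ spacelike in which every timelike geodesic is optimal.
\item A lattice in some $G$ with these ranks is the fundamental group of a closed class A spacetime in whose universal cover every timelike geodesic is optimal.
\end{enumerate}
\end{corollary}

\begin{proof}
The first condition is necessary by Lemma \ref{lem:dia} and Theorem \ref{th:ob}. Conversely, take a nilpotent matrix $D$ with $r_1-1$ Jordan blocks, of which exactly $r_j$ have size at least $j$ for $2\le j\le s$, and none has size greater than $s$. The algebra $\R T\ltimes_D\R^n$ has the required ranks. Its structure constants are rational, so its group has a lattice \cite{CG}. Apply Theorem \ref{th:ex} and Lemma \ref{lem:A}.
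\end{proof}

\begin{corollary}
There are closed class A spacetimes without conjugate points on causal geodesics whose fundamental groups are torsion-free nilpotent of arbitrarily large derived length.
\end{corollary}

\begin{proof}
Take the algebra with basis $W_1,\dots,W_p$ and brackets $[W_i,W_j]=(j-i)W_{i+j}$, where $W_l=0$ for $l>p$. It is filiform and has rational structure constants. Its $k$-th derived algebra is spanned by the $W_l$ with $l\ge2^{k+1}-1$. A lattice in the corresponding group is Zariski dense, so it has the same derived length. Apply Theorem \ref{th:ex} and Lemma \ref{lem:A}.
\end{proof}

\section{Conclusion}

Among nonabelian nilpotent groups with two generators, the behaviour of the second Heisenberg problem occurs exactly on the filiform groups. This holds both for left-invariant metrics with spacelike commutator and for arbitrary class A metrics on compact quotients. For example, it is impossible on the Cartan group, whose ranks are $(2,1,2)$.

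For three or more generators we have determined the possible ranks, but not the list of groups. Metrics with degenerate commutator, such as the third problem of \cite{GS}, are not treated here.

\end{document}
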